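# The Exact Degree of Polynomial Lyapunov Certificates for Q-Learning and Its Smooth Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Na (2024) showed that the ordinary differential equation (ODE) of Q-learning has a polynomial Lyapunov function of degree about $\ln(|\mathcal S||\mathcal A|)/\ln(1/\gamma)$, where $\mathcal S$ is the state space, $\mathcal A$ is the action space, and $\gamma$ is the discount factor. This paper removes the dependence on the number of states and determines the optimal degree exactly. For every $|\mathcal A|\ge2$ and $\gamma\in(0,1)$, the least degree that suffices for all finite Markov decision processes and all positive sampling distributions is

$$
2\left\lceil \frac{\ln|\mathcal A|}{2\ln(1/\gamma)}\right\rceil .
$$

A weighted sum of even powers attains this degree. It certifies global exponential stability for the max, log-sum-exp (LSE), and mellowmax operators, and ultimate boundedness for the Boltzmann operator. The matching lower bound applies to arbitrary polynomials, even those designed with full knowledge of the model. We also show that a certificate chosen independently of the transition probabilities needs degree $(1-o(1))\ln|\mathcal S|/\ln(1/\gamma)$, and that no fixed degree suffices even for synchronous Q-learning with two actions.

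## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is a basic algorithm of reinforcement learning (RL). Its smooth variants replace the maximum in the Bellman update by the LSE, mellowmax, or Boltzmann operator (Haarnoja et al., 2017; Asadi and Littman, 2017). The ODE method (Borkar and Meyn, 2000) reduces the convergence of these algorithms to the stability of a system $\dot x=D(F(x)-x)$, where $F$ is a Bellman operator and the positive diagonal matrix $D$ records the update frequencies.

Lee and Na (2024) gave a polynomial stability certificate for this system. If $F$ is an $\infty$-norm contraction on $\mathbb R^n$ with factor $\alpha$, their main theorem provides a Lyapunov function of any even degree $q$ with

$$
q>\left\lceil \frac{\ln n}{\ln(1/\alpha)}\right\rceil . \tag{1}
$$

For Q-learning, $n=|\mathcal S||\mathcal A|$ and $\alpha=\gamma$, so the degree grows without bound with the state space. This paper determines the degree that is actually needed.

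The upper bound rests on a simple observation. A Bellman update maximizes only over actions and averages over states, and the average can be absorbed into the weights of the Lyapunov function. Most of the work lies in the converse. Once the model is fixed, the current iterate determines the greedy policy, so lower bounds based on arbitrary switching do not apply. We construct a single Markov decision process (MDP) whose own dynamics look random to every polynomial of low degree.

For $m\ge2$, let

$$
q^*(m,\gamma):=2\left\lceil \frac{\ln m}{2\ln(1/\gamma)}\right\rceil , \tag{2}
$$

which is the least positive even integer $q$ with $m\gamma^q\le1$. Our contributions are the following.

1. **A certificate of dimension-free degree.** We replace the dimension in (1) by a parameter called the width of the contraction (Theorems 1 and 2). Every $\infty$-norm contraction has width $n$, and this case recovers the main theorem of Lee and Na.

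2. **A degree bound for Q-learning that is independent of the state space.** The contractive Bellman operators have width $|\mathcal A|$. As a result, degree $q^*(|\mathcal A|,\gamma)$ suffices for every MDP, every $D$, and all four operators (Theorem 3).

3. **An exactly matching lower bound.** For all $|\mathcal A|\ge2$ and $\gamma\in(0,1)$, some MDP and sampling distribution admit no polynomial certificate of smaller degree (Theorem 4). In particular, quadratic Lyapunov functions always exist if and only if $\gamma\le|\mathcal A|^{-1/2}$.

4. **Lower bounds for model-independent and synchronous certificates.** For fixed $\gamma$ and $|\mathcal A|$, the bound (1) is asymptotically optimal among certificates that do not depend on the transition probabilities (Theorem 5). With two actions and $D=I$, the required degree still tends to infinity as $\gamma\to1$ (Theorem 6).

For example, let $|\mathcal A|=2$ and $\gamma=0.9$. Condition (1) requires degree $22$ for four states and degree $140$ for a million states. Degree $8$ suffices for any number of states, and no smaller degree does.

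### 1.1 Related work

**Lyapunov analysis of Q-learning:** The classical ODE arguments use the $\infty$-norm (Borkar and Soumyanath, 1997; Borkar and Meyn, 2000). Other non-polynomial certificates come from Moreau envelopes (Chen et al., 2020) and from the joint spectral radius (Lee, 2026). The closest work is Lee and Na (2024), from which we take the cancellation of $D$ by the weights and the perturbative treatment of the Boltzmann operator. Yang et al. (2026) prove weighted $L_p$ contraction of the soft Bellman operator for large $p$. Both papers compare a finite norm with the $\infty$-norm on the whole state–action space, which introduces the dimension.

**Weighted-norm estimates in RL:** Combining Jensen's inequality with a stationary distribution is a standard technique (Tsitsiklis and Van Roy, 1997), and Munos (2007) developed weighted $L_p$ bounds for approximate value iteration. Melo et al. (2008) and Chen et al. (2022) obtain quadratic Lyapunov functions under conditions on the behavior policy. For tabular features and stationary sampling under the uniform policy, the condition of Chen et al. (2022) becomes $|\mathcal A|\gamma^2<1$. Our upper bound extends that computation to all even degrees, all $D$, and the boundary case. Our lower bound shows that no other polynomial construction improves the resulting threshold.

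**Degree bounds for switched systems:** Q-learning can be viewed as a switched system (Lee and He, 2020). For $N$ linear modes, constructions of degree $q$ approximate the joint spectral radius within a factor $N^{1/q}$ (Blondel and Nesterov, 2005; Parrilo and Jadbabaie, 2008), but Q-learning has $|\mathcal A|^{|\mathcal S|}$ modes. Common polynomial Lyapunov functions can require arbitrarily large degree under arbitrary switching (Mason et al., 2006; Ahmadi and Jungers, 2016). Zhao et al. (2026) derive degree lower bounds from reachability and zero counting. Our lower bound concerns one fixed Bellman vector field and identifies an exact threshold.

**The polynomial method:** The converse borrows three ideas from complexity theory. These are the reduction of a polynomial to one variable by averaging (Minsky and Papert, 1969; Nisan and Szegedy, 1994), the linear-algebraic construction of limited independence (Alon et al., 1986), and Minsky and Papert's observation that the sign of a polynomial cannot describe an intersection of two transversal half-spaces.

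## 2 Preliminaries

### 2.1 Markov decision process

An MDP has finite sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(s'\mid s,a)$, expected rewards $R(s,a)$, and a discount factor $\gamma\in(0,1)$. We regard $R$ and the Q-functions as vectors in $\mathbb R^{\mathcal S\times\mathcal A}$, and $P$ as a matrix with rows indexed by $\mathcal S\times\mathcal A$.

For a temperature $\lambda>0$ and $v\in\mathbb R^{\mathcal A}$, the four operators are

$$
h_{\max}(v)=\max_a v_a,\qquad h_{\rm lse}^\lambda(v)=\lambda\ln\sum_a e^{v_a/\lambda},
$$

$$
h_{\rm mm}^\lambda(v)=h_{\rm lse}^\lambda(v)-\lambda\ln|\mathcal A|,\qquad
h_{\rm bz}^\lambda(v)=\frac{\sum_a v_ae^{v_a/\lambda}}{\sum_a e^{v_a/\lambda}} .
$$

Each choice of $h$ defines $H(Q)(s):=h(Q(s,\cdot))$, and $H$ carries the same subscript as $h$. We use three standard facts, all proved in the appendix of Lee and Na (2024):

- The first three operators satisfy $|h(u)-h(v)|\le\|u-v\|_\infty$.
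- The Boltzmann operator is globally Lipschitz.
- All four operators satisfy

$$
|h(v)-h_{\max}(v)|\le\lambda\ln|\mathcal A| . \tag{3}
$$

### 2.2 Definitions

For an even integer $q\ge2$ and positive weights $w$, write

$$
\|z\|_{q,w}:=\Big(\sum_i w_iz_i^q\Big)^{1/q},\qquad W_{q,w}(z):=\frac1q\|z\|_{q,w}^q .
$$

A *form* is a homogeneous polynomial, and $\mathbf 1$ is the all-ones vector.

**Definition 1 (Width).** Let $\alpha\in(0,1)$. A map $F:\mathbb R^n\to\mathbb R^n$ is an *$\alpha$-contraction of width $m$* if, for each $i$, there is a probability distribution $\nu_i$ on the $m$-element subsets $T\subseteq\{1,\dots,n\}$ such that

$$
|F_i(x)-F_i(y)|\le\alpha\sum_T\nu_i(T)\max_{j\in T}|x_j-y_j|,\qquad x,y\in\mathbb R^n .
$$

The associated row-stochastic matrix is $\Pi_{ij}:=\frac1m\sum_{T\ni j}\nu_i(T)$.

Such a map is an $\infty$-norm contraction and so has a unique fixed point. Conversely, every $\infty$-norm contraction has width $n$.

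Our lower bounds apply to a deliberately broad class of certificates.

**Definition 2 (Weak certificate).** A polynomial $V$ is a *weak certificate* for $\dot x=f(x)$ if it is nonconstant, it is bounded below, and $\sup_x\nabla V(x)^\top f(x)<\infty$.

For continuous $f$, this class contains every radially unbounded polynomial that is nonincreasing along solutions outside a bounded set. It also contains every global polynomial Lyapunov function. Convexity, homogeneity, and sum-of-squares structure are not required.

## 3 Stability of nonlinear ODE models of bounded width

Consider

$$
\frac{d}{dt}x_t=D\big(F(x_t)-x_t\big),\qquad D=\operatorname{diag}(d_1,\dots,d_n),\qquad d_{\min}:=\min_i d_i>0 . \tag{4}
$$

**Theorem 1 (Contractive certificate of dimension-free degree).** *Let $F$ be an $\alpha$-contraction of width $m$ with fixed point $x^*$, and let $q\ge2$ be an even integer with*

$$
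m\alpha^q\le1 .
$$

*There are a positive probability vector $\mu$ and a number $\theta\in(0,1)$, depending only on $\alpha$, $q$, and $(\nu_i)$, with the following property. For every $D$, the weights $w_i=\mu_i/d_i$ satisfy*

$$
\frac{d}{dt}W_{q,w}(x_t-x^*)\le-(1-\theta)\|x_t-x^*\|_{q,\mu}^q\le-q(1-\theta)d_{\min}W_{q,w}(x_t-x^*) \tag{5}
$$

*along (4). In particular, $x^*$ is globally exponentially stable.*

*When $m\alpha^q<1$, the following explicit choices are valid.*

1. *Take any $\theta\in(\alpha m^{1/q},1)$, put $\tau=m\alpha^q/\theta^q$, and let $\mu^\top=\frac{1-\tau}{n}\mathbf 1^\top(I-\tau\Pi)^{-1}$.*
2. *If $\Pi$ has a positive stationary distribution, take it as $\mu$ and let $\theta=\alpha m^{1/q}$.*

Appendix A contains the proof. For $m=n$, the uniform distribution is stationary for $\Pi$, and the second choice gives the certificate and the rate of Lee and Na (2024, Theorem 1). For smaller widths, both the admissible degree and the decay rate at a given degree improve. The dimension still enters the constants when $\|\cdot\|_{q,w}$ is converted to the $\infty$-norm.

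The same polynomial handles bounded perturbations.

**Theorem 2 (Perturbation certificate of dimension-free degree).** *Let $F'$ satisfy the hypotheses of Theorem 1, with corresponding $x^*$, $\mu$, $\theta$, and $w$. Let $F$ be globally Lipschitz with $\|F(x)-F'(x)\|_\infty\le\eta$ for all $x$. Then, along (4),*

$$
\frac{d}{dt}W_{q,w}(x_t-x^*)\le-(1-\theta)\|x_t-x^*\|_{q,\mu}^q+\eta\|x_t-x^*\|_{q,\mu}^{q-1}. \tag{6}
$$

*Thus $W_{q,w}(x_t-x^*)$ strictly decreases whenever $\|x_t-x^*\|_{q,\mu}>\eta/(1-\theta)$.*

This is also proved in Appendix A.

## 4 Certificates for the ODE models of Q-learning

For a positive diagonal matrix $D$, the ODE model of Q-learning and its smooth variants is

$$
\frac{d}{dt}Q_t=f(Q_t),\qquad f(Q):=D\big(R+\gamma PH(Q)-Q\big). \tag{7}
$$

In asynchronous Q-learning, the diagonal of $D$ is the sampling distribution on $\mathcal S\times\mathcal A$. Synchronous Q-learning corresponds to $D=I$. Let $Q^*_{\max}$ denote the optimal Q-function.

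**Theorem 3 (Sufficiency).** *Let $q\ge2$ be even with $|\mathcal A|\gamma^q\le1$. For every $P$, there are a positive probability vector $\mu$ and $\theta\in(0,1)$ such that the following hold for all $R$, $\lambda$, and $D$, with $w_i=\mu_i/d_i$.*

1. *For the max, LSE, and mellowmax operators, (7) has a unique equilibrium $Q_e$, and (5) holds with $x_t=Q_t$ and $x^*=Q_e$.*
2. *For the Boltzmann operator, (6) holds with $x_t=Q_t$, $x^*=Q^*_{\max}$, and $\eta=\gamma\lambda\ln|\mathcal A|$.*

*When $|\mathcal A|\gamma^q<1$, the explicit choices in Theorem 1 apply with $m=|\mathcal A|$, $\alpha=\gamma$, and*

$$
\Pi_{(s,a),(s',a')}=P(s'\mid s,a)/|\mathcal A| .
$$

Appendix B gives the proof. Here $\Pi$ is the state–action transition matrix of the uniformly random policy. This policy is used only to define the weights, and the sampling distribution of the algorithm remains arbitrary. In all four cases, the polynomial obtained is a weak certificate of degree $q$.

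## 5 Optimality of the degree

The next theorem shows that the condition in Theorem 3 cannot be relaxed for any $|\mathcal A|\ge2$ or any discount factor.

**Theorem 4 (Necessity).** *For every $m\ge2$ and $\gamma\in(0,1)$, there are a finite state space, transition probabilities $P$ with $|\mathcal A|=m$, and a positive diagonal matrix $D$ of trace one with the following properties.*

1. *For every $R$, every $\lambda>0$, and each of the four operators, every weak certificate for (7) has degree at least $q^*(m,\gamma)$.*
2. *Let $R=0$ and $H=H_{\max}$. If a $C^\infty$ function $V$ has a local minimum at the origin and satisfies $\nabla V^\top f\le0$ near the origin, then all its derivatives of orders $1,\dots,q^*(m,\gamma)-1$ vanish there.*

The proof occupies Appendix C. Theorems 3 and 4 together identify (2) as the exact optimal degree. They also show that the degree in Theorem 1 is optimal for every width $m\ge2$ and every contraction factor. By the second statement, even local certificates cannot do better for standard Q-learning.

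The construction works as follows. A decision tree of depth $L$ computes the maximum of $m^L$ values at a discount of $\gamma^L$. We combine such trees so that a few large Q-values act as the seed of a pseudorandom pattern, with amplitude of order $\gamma^L$, on about $m^L$ coordinates. A nonnegative form of degree $q$ must, on average, assign some of these patterns at least a constant times $(m\gamma^q)^L$ times the value of their seeds. If $m\gamma^q>1$, this is incompatible with decrease along solutions. Finally, sampling the tree nodes sufficiently often prevents a polynomial from exploiting their Q-values.

The weights in Theorem 3 depend on $P$, whereas those of Lee and Na do not. This dependence is necessary.

**Theorem 5 (Model-independent certificates).** *Fix $\mathcal S$, $\mathcal A$, and $\gamma$, with $|\mathcal S|\ge2$. Let $R=0$ and $H=H_{\max}$, and let $D$ be a positive multiple of $I$. If one radially unbounded polynomial of degree $q$ is a weak certificate for (7) for every $P$, then*

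$$
|\mathcal S|\gamma^q\le30\,q^4\ln|\mathcal S| .
$$

*For fixed $\gamma$, it follows that $q\ge(1-o(1))\ln|\mathcal S|/\ln(1/\gamma)$ as $|\mathcal S|\to\infty$.*

The matrix $D$ in Theorem 4 is highly nonuniform. A weaker, qualitative obstruction persists without this feature.

**Theorem 6 (Synchronous updates).** *For every $q$, there is $\gamma_q<1$ such that the following holds for all $\gamma\in[\gamma_q,1)$. For some MDP with two actions, the ODE (7) with $D=I$, $R=0$, and $H=H_{\max}$ has no radially unbounded weak certificate of degree at most $q$.*

Theorems 5 and 6 are proved in Appendices D and E.

## 6 Consequences for convergence analysis

Suppose that the pairs $(s_k,a_k)$ are drawn independently from the diagonal of $D$ and that $s_k'\sim P(\cdot\mid s_k,a_k)$. The algorithm updates the sampled coordinate by

$$
Q_{k+1}(s_k,a_k)=Q_k(s_k,a_k)+\alpha_k\big\{r(s_k,a_k,s_k')+\gamma h(Q_k(s_k',\cdot))-Q_k(s_k,a_k)\big\},
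$$

where $\alpha_k$ is the step-size and the reward $r$ has conditional mean $R$. For the three contractive operators, Theorem 3 supplies the ODE stability used in the known almost-sure convergence proofs (Borkar and Meyn, 2000; Lee and Na, 2024), with a certificate whose degree does not depend on $|\mathcal S|$.

Theorem 4 also constrains arguments that work directly with the iterates. For a polynomial $V$ and a fixed $Q$, Taylor expansion gives

$$
\mathbb E[V(Q_{k+1})\mid Q_k=Q]=V(Q)+\alpha_k\nabla V(Q)^\top f(Q)+O(\alpha_k^2).
$$

Suppose that $V$ is nonconstant and bounded below. Suppose also that, for some constant $C$ and every fixed $Q$, the left side is at most $V(Q)+C\alpha_k+o(\alpha_k)$ as $\alpha_k\to0$. Then $V$ is a weak certificate. On the instance of Theorem 4, any such drift argument therefore needs degree at least $q^*(|\mathcal A|,\gamma)$.

## Conclusion

The worst-case degree of a polynomial Lyapunov certificate for Q-learning and its smooth variants is the least positive even $q$ with $|\mathcal A|\gamma^q\le1$. Weighted sums of powers attain it, and no other polynomials do better. The extremal instances have many states and highly nonuniform sampling distributions. For $D=I$, the degree is at most (2) and, with two actions, is unbounded as $\gamma\to1$, but its exact value remains open.

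## References

A. A. Ahmadi and R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 21, 2016.

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

V. D. Blondel and Y. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM Journal on Matrix Analysis and Applications*, 27, 2005.

V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38, 2000.

V. S. Borkar and K. Soumyanath. An analog scheme for fixed point computation. I. Theory. *IEEE Transactions on Circuits and Systems I*, 44, 1997.

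Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*, 2020.

Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke, and S. T. Maguluri. Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. *Automatica*, 146, 2022. arXiv:1905.11425.

T. Haarnoja, H. Tang, P. Abbeel, and S. Levine. Reinforcement learning with deep energy-based policies. *ICML*, 2017.

D. Lee. Lyapunov-certified direct switching theory for Q-learning. arXiv:2604.19569, 2026.

D. Lee and N. He. A unified switching system perspective and convergence analysis of Q-learning algorithms. *NeurIPS*, 2020.

D. Lee and H. Na. A smooth polynomial Lyapunov certificate for convergence of Q-learning and its smooth variants. arXiv:2404.14442, 2024.

P. Mason, U. Boscain, and Y. Chitour. Common polynomial Lyapunov functions for linear switched systems. *SIAM Journal on Control and Optimization*, 45, 2006.

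F. S. Melo, S. P. Meyn, and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46, 2007.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

P. A. Parrilo and A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. *Linear Algebra and its Applications*, 428, 2008.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.

H. Yang, H.-D. Lim, and D. Lee. Contraction-aligned analysis of soft Bellman residual minimization with weighted $L_p$-norm for Markov decision problem. arXiv:2604.06837, 2026.

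Y. Zhao, T. Zhao, and T. Gan. Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

# Appendix

## A Proofs of Theorems 1 and 2

For $u\in\mathbb R^n_+$, define

$$
J_i(u):=\alpha\sum_T\nu_i(T)\max_{j\in T}u_j .
$$

This quantity depends only on the coordinates $u_j$ with $\Pi_{ij}>0$. Jensen's inequality and $\max_{j\in T}u_j^q\le\sum_{j\in T}u_j^q$ give

$$
J_i(u)^q\le m\alpha^q\sum_j\Pi_{ij}u_j^q . \tag{8}
$$

**Lemma 1 (Choice of weights).** *If $m\alpha^q\le1$, there are a positive probability vector $\mu$ and $\theta\in(0,1)$ such that*

$$
\sum_i\mu_iu_i^{q-1}J_i(u)\le\theta\|u\|_{q,\mu}^q,\qquad u\in\mathbb R^n_+ . \tag{9}
$$

*If $m\alpha^q<1$, both choices listed in Theorem 1 satisfy (9).*

*Proof.* Suppose first that $m\alpha^q<1$. In the first choice, the Neumann series shows that $\mu$ is a positive probability vector, and

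$$
\tau\mu^\top\Pi=\mu^\top-\tfrac{1-\tau}{n}\mathbf 1^\top\le\mu^\top .
$$

Hence $m\alpha^q\mu^\top\Pi\le\theta^q\mu^\top$. For the second choice, the same relation holds with equality. By (8), $\|J(u)\|_{q,\mu}\le\theta\|u\|_{q,\mu}$, and Hölder's inequality gives (9).

Now suppose that $m\alpha^q=1$. Order the communicating classes $C_1,\dots,C_N$ of $\Pi$ so that transitions from $C_k$ lead only into $E_k:=C_1\cup\dots\cup C_k$, and put $E_0=\emptyset$. Each diagonal block of $\Pi$ is substochastic and is either irreducible or a single zero. By the Perron–Frobenius theorem, there is a positive vector $\mu^{(k)}$ on $C_k$ with

$$
\sum_{i\in C_k}\mu_i^{(k)}\Pi_{ij}\le\mu_j^{(k)},\qquad j\in C_k .
$$

Define

$$
\Phi_k(u):=\sum_{i\in C_k}\mu_i^{(k)}u_i^{q-1}\big(u_i-J_i(u)\big),
$$

which depends only on the coordinates in $E_k$.

We claim that $\Phi_k(u)>0$ if $u$ vanishes on $E_{k-1}$ but not on $C_k$. For $a,b\ge0$, strict convexity gives $qa^{q-1}(a-b)\ge a^q-b^q$, with equality only when $a=b$. At an index $i$ maximizing $u$ over $C_k$, we have $J_i(u)\le\alpha u_i<u_i$. Using (8), we obtain

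$$
q\Phi_k(u)>\sum_{i\in C_k}\mu_i^{(k)}\big(u_i^q-J_i(u)^q\big)\ge0 .
$$

Next, we construct a positive linear combination $\Psi_k$ of $\Phi_1,\dots,\Phi_k$ that is positive on $\mathbb R_+^{E_k}\setminus\{0\}$. Take $\Psi_1=\Phi_1$. Given $\Psi_{k-1}$, consider the compact set of unit vectors in $\mathbb R_+^{E_k}$ with $\Phi_k\le0$. By the claim, none of them vanishes on $E_{k-1}$, so $\Psi_{k-1}$ is bounded below by a positive constant on this set. At all other unit vectors, $\Phi_k>0$ and $\Psi_{k-1}\ge0$. By homogeneity, $\Psi_k=\Psi_{k-1}+\epsilon_k\Phi_k$ has the required property for small $\epsilon_k>0$.

After normalization, $\Psi_N(u)=\sum_i\mu_iu_i^{q-1}(u_i-J_i(u))$ for a positive probability vector $\mu$. Homogeneity and compactness give $\Psi_N(u)\ge(1-\theta)\|u\|_{q,\mu}^q$ for some $\theta\in(0,1)$. This is (9). ∎

*Proof of Theorem 1.* Put $z=x_t-x^*$ and $u_i=|z_i|$. Since $w_id_i=\mu_i$ and $F(x^*)=x^*$, Definition 1 and Lemma 1 give

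$$
\begin{aligned}
\frac{d}{dt}W_{q,w}(z)&=\sum_i\mu_iz_i^{q-1}\big(F_i(x_t)-F_i(x^*)-z_i\big)\\
&\le\sum_i\mu_iu_i^{q-1}\big(J_i(u)-u_i\big)\le-(1-\theta)\|z\|_{q,\mu}^q .
\end{aligned}
$$

The second inequality in (5) follows from $\mu_i\ge d_{\min}w_i$. Integrating it gives

$$
\|x_t-x^*\|_{q,w}\le e^{-(1-\theta)d_{\min}t}\|x_0-x^*\|_{q,w}. \qquad ∎
$$

*Proof of Theorem 2.* Apply the preceding computation to $F'$. The perturbation adds the term $\sum_i\mu_iz_i^{q-1}(F_i(x_t)-F_i'(x_t))$. Because $\mu$ is a probability vector, this term is at most $\eta\sum_i\mu_i|z_i|^{q-1}\le\eta\|z\|_{q,\mu}^{q-1}$. ∎

## B Proof of Theorem 3

Let $F(Q)=R+\gamma PH(Q)$. For the max, LSE, and mellowmax operators, non-expansiveness of $h$ gives

$$
|F(Q)(s,a)-F(Q')(s,a)|\le\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}|Q(s',a')-Q'(s',a')| .
$$

Thus $F$ is a $\gamma$-contraction of width $|\mathcal A|$, with $\nu_{(s,a)}(\{s'\}\times\mathcal A)=P(s'\mid s,a)$. These distributions depend only on $P$, and their associated matrix is the stated $\Pi$. Theorem 1 proves the first statement.

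By (3), the Boltzmann Bellman operator is within $\gamma\lambda\ln|\mathcal A|$ of the max Bellman operator in the $\infty$-norm. It is globally Lipschitz, so Theorem 2 proves the second statement. ∎

## C Proof of Theorem 4

Let $q\ge2$ be even. Call a vector field $f$ *$q$-obstructed* if there is no nonzero nonnegative form $U$ of degree $q'\in\{2,4,\dots,q\}$ with $\nabla U^\top f\le0$ everywhere. Multiplying $f$ by a positive constant preserves this property.

We first give two reductions. We then construct an obstructed core system and realize it by an MDP.

### C.1 Two reductions

**Lemma 2 (Leading form).** *Suppose that $f-f_\infty$ is bounded and that $f_\infty(cx)=cf_\infty(x)$ for all $c>0$. If $V$ is a weak certificate for $f$, then its leading form $U$ is nonnegative, has positive even degree, and satisfies $\nabla U^\top f_\infty\le0$. In particular, if $f_\infty$ is $q$-obstructed, then $\deg V\ge q+2$.*

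*Proof.* Let $q'=\deg V\ge1$. As $c\to\infty$,

$$
c^{-q'}V(cx)\to U(x),\qquad c^{-q'}\nabla V(cx)^\top f(cx)\to\nabla U(x)^\top f_\infty(x).
$$

By Definition 2, the first limit is nonnegative and the second is nonpositive. A nonzero nonnegative form has even degree. ∎

**Lemma 3 (Adding a fast nonlinear coordinate).** *Let $\phi:\mathbb R^N\to\mathbb R$ be continuous. Suppose that $\phi$ agrees with a linear function $\ell$ on a nonempty open set, but not everywhere. Let $f:\mathbb R^N\times\mathbb R\to\mathbb R^N$, and suppose that $y\mapsto f(y,\phi(y))$ is $q$-obstructed. Then, for all sufficiently large $K$, the system*

$$
\dot y=f(y,z),\qquad\dot z=K(\phi(y)-z)
$$

*is $q$-obstructed.*

*Proof.* Otherwise, there are $K_j\to\infty$ and nonzero nonnegative forms $U_j$, all of the same degree $q'\in\{2,4,\dots,q\}$, such that

$$
\nabla_yU_j(y,z)^\top f(y,z)+K_j\,\partial_zU_j(y,z)\,(\phi(y)-z)\le0 . \tag{10}
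$$

Normalize the coefficient vectors and pass to a subsequence, so that $U_j$ converges to a nonzero nonnegative form $U$. Divide (10) by $K_j$ and take the limit. The polynomial $B:=\partial_zU$ then satisfies

$$
B(y,z)\,(z-\phi(y))\ge0\qquad\text{for all }y,z . \tag{11}
$$

Suppose that $B\ne0$. Expanding in powers of $z-\ell(y)$, write $B=(z-\ell(y))^\kappa B_1$, where $\kappa\ge0$ and $b(y):=B_1(y,\ell(y))$ is a nonzero polynomial. Every nonempty open set contains a point where $b\ne0$.

Choose such a point with $\phi(y)=\ell(y)$. Applying (11) for $z$ near $\ell(y)$ shows that $\kappa$ is odd. Now choose such a point in the nonempty open set $\{\phi\ne\ell\}$. There $B(y,\cdot)$ changes sign at $z=\ell(y)$, whereas $z-\phi(y)$ is nonzero and keeps its sign. This contradicts (11).

Hence $B=0$, and $U$ depends only on $y$. Setting $z=\phi(y)$ in (10) and taking the limit gives $\nabla U(y)^\top f(y,\phi(y))\le0$. This contradicts the hypothesis on the reduced system. ∎

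The hypothesis on $\phi$ holds whenever $\phi$ is a positive multiple of the maximum of two or more distinct coordinates.

### C.2 The core system

Fix $m\ge2$, $\gamma\in(0,1)$, and an even $q\ge2$ with $m\gamma^q>1$. Let $\mathcal A=\{1,\dots,m\}$. Fix a prime $p>q$, and let $\mathbb F_p$ be the field with $p$ elements. An integer $k$ will be chosen large. Below, $C$ denotes constants that may depend on $m,\gamma,q,p$, but not on $k$ or on the form under consideration.

**Coordinates.** A *mode* is a triple $\omega=(c,b,\varphi)$, where $c,b\in\{0,\dots,q\}$ and $\varphi:\mathbb F_p\to\{0,\dots,q\}$ is any function. Let $\Omega$ be the set of modes, and put

$$
\mathcal S_0:=\Omega\times\{1,\dots,q\}\times\mathbb F_p^k,\qquad
\mathcal I:=\mathcal S_0\times\mathcal A,\qquad
M:=|\mathcal I|=mq|\Omega|p^k .
$$

Partition $\mathcal I$ into $\mathcal I_0,\dots,\mathcal I_q$ according to the entry $c$ of the mode. Set

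$$
L:=\lceil\log_m|\mathcal S_0|\rceil,\qquad\beta:=\gamma^{L+1}.
$$

Since $M=m|\mathcal S_0|\ge m^L$,

$$
M\beta^q\ge\gamma^q(m\gamma^q)^L\longrightarrow\infty\qquad\text{as }k\to\infty . \tag{12}
$$

**Seeds and patterns.** Choose vectors $\xi_i=(\xi_{i1},\dots,\xi_{iq})\in(\mathbb F_p^k)^q$, $i\in\mathcal I$, such that any $q$ of them are linearly independent. For large $k$, they can be chosen one at a time. Indeed, at most $(pM)^{q-1}$ vectors are linear combinations of at most $q-1$ earlier choices, and $(pM)^{q-1}\le Cp^{k(q-1)}<p^{kq}$.

A *seed* is an element $l=(l_1,\dots,l_q)\in(\mathbb F_p^k)^q$. Write $\langle\xi_i,l\rangle=\sum_j\langle\xi_{ij},l_j\rangle\in\mathbb F_p$. Define the *pattern* $g^{c,\varphi}(l)\in\mathbb R^{\mathcal I}$ by

$$
g_i^{c,\varphi}(l):=\mathbb 1[i\notin\mathcal I_c]\;\varphi(\langle\xi_i,l\rangle).
$$

For a mode $\omega=(c,b,\varphi)$ and a seed $l$, the *marked states* are $(\omega,j,l_j)$, $j=1,\dots,q$. The *marked pairs* consist of these states with action $1$. They all lie in $\mathcal I_c$. Let $x^{\omega,l}\in\{0,1\}^{\mathcal I}$ be their indicator vector.

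**The core map.** For $B\subseteq\mathcal S_0$, define

$$
t_B(x):=\max_{(s,a)\in\mathcal I}\gamma^{\mathbb 1[s\in B]}\,x(s,a).
$$

Let $\varepsilon:=1/(2q|\Omega|p^q)$. For $i\in\mathcal I$, $\omega=(c,b,\varphi)\in\Omega$, and $\sigma\in\mathbb F_p^q$, put

$$
B(i,\omega,\sigma):=\{(\omega,j,v)\in\mathcal S_0:\ \langle\xi_{ij},v\rangle=\sigma_j\},
$$

$$
\pi_i(\omega,\sigma):=\varepsilon\big(b+\mathbb 1[i\notin\mathcal I_c]\,\varphi(\sigma_1+\dots+\sigma_q)\big).
$$

Each $\pi_i(\omega,\sigma)$ lies in $[0,2q\varepsilon]$, so $\pi_i^0:=1-\sum_{\omega,\sigma}\pi_i(\omega,\sigma)\ge0$. The core map is

$$
G_i(x):=\beta\Big(\pi_i^0\,t_\emptyset(x)+\sum_{\omega,\sigma}\pi_i(\omega,\sigma)\,t_{B(i,\omega,\sigma)}(x)\Big). \tag{13}
$$

Finally, let $\delta:=(1-\gamma)\varepsilon$, which does not depend on $k$.

**Lemma 4 (Seeds generate patterns).** *Fix $\omega=(c,b,\varphi)$ and $l$. Suppose that $x$ equals $\zeta>0$ at the marked pairs and has all other entries in $[0,\gamma\zeta]$. Then $G(x)=\zeta y^{\omega,l}$, where*

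$$
y^{\omega,l}:=\beta\big((1-\delta b)\mathbf 1-\delta g^{c,\varphi}(l)\big). \tag{14}
$$

*The entries of $y^{\omega,l}$ lie in $[0,\beta]$ and equal $\beta(1-\delta b)$ at all marked pairs.*

*Proof.* If $B$ contains every marked state, then $t_B(x)=\gamma\zeta$. Otherwise, $t_B(x)=\zeta$. The set $B(i,\omega',\sigma)$ contains every marked state exactly when $\omega'=\omega$ and $\sigma_j=\langle\xi_{ij},l_j\rangle$ for all $j$. For this unique pair $(\omega',\sigma)$, the weight in (13) is $\varepsilon(b+g_i^{c,\varphi}(l))$. Since the weights sum to one,

$$
G_i(x)=\beta\zeta\Big(1-(1-\gamma)\varepsilon\big(b+g_i^{c,\varphi}(l)\big)\Big).
$$

This is (14). The last assertion holds because $2q\delta\le1$ and the pattern vanishes on $\mathcal I_c$. ∎

**Lemma 5 (Obstruction for the core).** *For all sufficiently large $k$, the field $G(x)-x$ is $q$-obstructed.*

*Proof.* Let $U$ be a nonnegative form of degree $q'\in\{2,4,\dots,q\}$ with $\nabla U(x)^\top(G(x)-x)\le0$ for all $x$. By Euler's identity,

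$$
\nabla U(x)^\top G(x)\le q'U(x). \tag{15}
$$

We show that $U=0$. We repeatedly use Lagrange interpolation in the following form: the coefficients of a univariate polynomial of degree at most $q$ are bounded by a constant times its largest absolute value at $q+1$ fixed distinct points.

*Step 1: each output is controlled by its seed.* Fix $\omega=(c,b,\varphi)$ and $l$, and write $x=x^{\omega,l}$ and $y=y^{\omega,l}$. For $t\in[0,1]$, the vector $x+ty$ equals

$$
\zeta_t:=1+t\beta(1-\delta b)\ge1
$$

at the marked pairs. Its other entries lie in $[0,\beta]\subseteq[0,\gamma\zeta_t]$. Lemma 4 gives $G(x+ty)=\zeta_ty$.

Let $\psi(t):=U(x+ty)\ge0$. By (15), $\zeta_t\psi'(t)\le q'\psi(t)$, so $\psi'\le q\psi$ on $[0,1]$. Therefore $0\le\psi(t)\le e^qU(x)$ on this interval. The coefficient of $t^{q'}$ in $\psi$ is $U(y)$, and interpolation gives

$$
U(y^{\omega,l})\le C\,U(x^{\omega,l}). \tag{16}
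$$

*Step 2: removing the constant offset.* Since $q'$ is even, (14) gives

$$
U(y^{(c,b,\varphi),l})=(\beta\delta)^{q'}\,U\big(g^{c,\varphi}(l)+(b-1/\delta)\mathbf 1\big).
$$

For fixed $c,\varphi,l$, the last factor is a nonnegative polynomial in $b$ of degree at most $q$. Interpolate it at $b=0,\dots,q$ and evaluate at $b=1/\delta$. With (16) and $\beta<1$, this yields

$$
U(g^{c,\varphi}(l))\le C\beta^{-q}\sum_{b=0}^qU(x^{(c,b,\varphi),l}). \tag{17}
$$

*Step 3: the patterns can be replaced by independent coordinates.* Let $Z^{c,\varphi}$ be a random vector that vanishes on $\mathcal I_c$. Its other coordinates are independent, each distributed as $\varphi$ of a uniform element of $\mathbb F_p$.

For a uniform seed $l$, any $q$ of the variables $\langle\xi_i,l\rangle$ are independent and uniform, because the corresponding $\xi_i$ are linearly independent. Each monomial of $U$ involves at most $q$ coordinates. Hence

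$$
\mathbb E_l\,U(g^{c,\varphi}(l))=\mathbb E\,U(Z^{c,\varphi}).
$$

Put $\Gamma:=\max_{c,\varphi}\mathbb E\,U(Z^{c,\varphi})$. Averaging (17) over $l$ gives

$$
\Gamma\le C\beta^{-q}\max_\omega\mathbb E_l\,U(x^{\omega,l}). \tag{18}
$$

*Step 4: the seeds have small average value.* Fix $\omega=(c,b,\varphi)$ and choose $c'\ne c$. Let $Y_t$ vanish on $\mathcal I_{c'}$ and have independent Bernoulli$(t)$ coordinates elsewhere. Then $u(t):=\mathbb E\,U(Y_t)$ is a polynomial of degree at most $q$, with $u(0)=0$.

For $j=0,\dots,q$, the vector $Y_{j/p}$ has the law of $Z^{c',\varphi'}$, where $\varphi'$ is the indicator of a $j$-element subset of $\mathbb F_p$. Thus $0\le u(j/p)\le\Gamma$. By interpolation, the coefficients of $u$ are at most $C\Gamma$ in absolute value. Since the constant coefficient is zero,

$$
u(1/M)\le C\Gamma/M .
$$

The $p^{kq}$ vectors $x^{\omega,l}$ are distinct. Each has exactly $q$ ones and vanishes on $\mathcal I_{c'}$. Therefore $Y_{1/M}$ equals each of them with probability at least $M^{-q}(1-1/M)^M\ge M^{-q}/4$. Since $U\ge0$ and $M/p^k$ does not depend on $k$,

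$$
\mathbb E_l\,U(x^{\omega,l})\le4(M/p^k)^q\,u(1/M)\le C\Gamma/M . \tag{19}
$$

*Step 5: conclusion.* Equations (18) and (19) give

$$
\Gamma\le\frac{C}{M\beta^q}\,\Gamma .
$$

By (12), we can choose $k$, independently of $U$, so that the factor on the right is less than one. Then $\Gamma=0$.

Since $p>q$, there is a surjective $\varphi:\mathbb F_p\to\{0,\dots,q\}$. For this choice, $\mathbb E\,U(Z^{c,\varphi})=0$ shows that the restriction of $U$ to $\{x:x_{\mathcal I_c}=0\}$ vanishes on the grid $\{0,\dots,q\}^{\mathcal I\setminus\mathcal I_c}$. This restriction has degree at most $q$, so it is identically zero. This holds for every $c$.

Consequently, every monomial of $U$ with a nonzero coefficient contains a variable from each of the $q+1$ disjoint sets $\mathcal I_0,\dots,\mathcal I_q$. No monomial of degree at most $q$ does so, and hence $U=0$. ∎

### C.3 Realization by an MDP

**Lemma 6 (An obstructed Bellman field).** *Let $m\ge2$, and let $q\ge2$ be even with $m\gamma^q>1$. There are transition probabilities $P$ on a finite state space with $m$ actions, and a positive diagonal matrix $D$ of trace one, such that*

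$$
f_\infty(Q):=D\big(\gamma PH_{\max}(Q)-Q\big)
$$

*is $q$-obstructed.*

*Proof.* Choose $k$ as in Lemma 5. The state space consists of $\mathcal S_0$ and two kinds of auxiliary states.

- For each $s\in\mathcal S_0$, there is a *delay state* $\hat s$, from which every action leads to $s$.
- For each $B\subseteq\mathcal S_0$, take a complete $m$-ary tree of depth $L$. Its internal nodes are new states, and action $a$ leads to the $a$-th child. Label its $m^L\ge|\mathcal S_0|$ leaves by elements of $\mathcal S_0$, using every label at least once. A transition to a leaf labelled $s$ goes to $\hat s$ if $s\in B$, and to $s$ otherwise.

A core pair $i\in\mathcal I$ moves to the root for $B(i,\omega,\sigma)$ with probability $\pi_i(\omega,\sigma)$, and to the root for $\emptyset$ with probability $\pi_i^0$. Probabilities assigned to the same root are added.

Write $Q=(x,z_1,\dots,z_N)$, where $x\in\mathbb R^{\mathcal I}$ and the $z_j$ are the Q-values of the auxiliary pairs. List the pairs at delay states first, followed by those at tree nodes in order of increasing height. Every auxiliary pair has a single successor state $s'$, so the Bellman target of $z_j$ is

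$$
\phi_j=\gamma\max_aQ(s',a).
$$

This is $\gamma$ times the maximum of $m$ distinct coordinates among $x,z_1,\dots,z_{j-1}$.

Let $G^{(N)}(x,z_1,\dots,z_N)$ be the core part of $\gamma PH_{\max}(Q)$. Obtain $G^{(j-1)}$ from $G^{(j)}$ by substituting $z_j=\phi_j$. After all substitutions, the maximal Q-value at the root for $B$ becomes $\gamma^Lt_B(x)$. The transition from the core contributes one more factor $\gamma$. Thus $G^{(0)}$ is the map $G$ in (13).

For $0\le j\le N$, consider the system

$$
\Sigma_j:\qquad\dot x=G^{(j)}(x,z_1,\dots,z_j)-x,\qquad\dot z_r=K_r(\phi_r-z_r),\quad1\le r\le j .
$$

The system $\Sigma_0$ is $q$-obstructed by Lemma 5. Substituting $z_j=\phi_j$ in $\Sigma_j$ and dropping the last equation gives $\Sigma_{j-1}$. Lemma 3 therefore lets us choose $K_1,K_2,\dots,K_N>0$ in turn so that every $\Sigma_j$ is $q$-obstructed.

The system $\Sigma_N$ is the Bellman field with $D=\operatorname{diag}(1,\dots,1,K_1,\dots,K_N)$. Dividing $D$ by its trace completes the proof. ∎

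*Proof of Theorem 4.* If $q^*(m,\gamma)=2$, both statements hold for any MDP. Indeed, a nonconstant polynomial that is bounded below has degree at least two, and the gradient vanishes at a local minimum.

Otherwise, put $q=q^*(m,\gamma)-2$. Then $q\ge2$ and $m\gamma^q>1$. Take $P$, $D$, and $f_\infty$ from Lemma 6. By (3), the field $f$ in (7) differs from $f_\infty$ by a bounded function, for every $R$, every $\lambda$, and each operator. Lemma 2 proves the first statement.

For the second statement, $f=f_\infty$. Suppose that $V-V(0)$ has a first nonzero Taylor form $U$ of degree $q'<q^*(m,\gamma)$. As $c\downarrow0$,

$$
c^{-q'}\big(V(cQ)-V(0)\big)\to U(Q),\qquad
c^{-q'}\nabla V(cQ)^\top f(cQ)\to\nabla U(Q)^\top f_\infty(Q).
$$

Hence $U\ge0$ and $\nabla U^\top f_\infty\le0$. Nonnegativity forces $q'$ to be even, so $q'\le q$. This contradicts Lemma 6. ∎

## D Proof of Theorem 5

We use A. A. Markov's inequality: a univariate polynomial $\psi$ of degree at most $q$ satisfies $\max_{[0,1]}|\psi'|\le2q^2\max_{[0,1]}|\psi|$.

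Let $N=|\mathcal S|$. Consider transition probabilities given by a stochastic matrix $\bar P$ that does not depend on the action. The subspace $Q(s,a)=x_s$ is invariant, and on it (7) is a positive multiple of $\dot x=\gamma\bar Px-x$. The restriction of the certificate to this subspace is radially unbounded, hence nonconstant. By Lemma 2, its leading form $U$ is nonnegative, has even degree $q'\in[2,q]$, and satisfies

$$
\nabla U(x)^\top(\gamma\bar Px-x)\le0\qquad\text{for all }x\text{ and all stochastic }\bar P . \tag{20}
$$

Normalize $U$ so that its maximum on $[-1,1]^N$ is $1$, attained at $g$. Define

$$
Y(x):=\nabla U(x)^\top(\gamma g-x).
$$

This polynomial has degree at most $q$ and has three properties.

1. We have $|Y|\le2q^2$ on the cube. This follows from Markov's inequality for $U$ on the segment from $x$ to $\gamma g$.
2. If $x$ has one coordinate equal to $1$ and another equal to $-1$, then $Y(x)\le0$. Indeed, $g=\bar Px$ for some stochastic $\bar P$, so (20) applies.
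3. At $x^0=(1-1/q')\gamma g$, Euler's identity gives $Y(x^0)=(1-1/q')^{q'-1}\gamma^{q'}\ge\gamma^q/e$.

Obtain $X_t$ from $x^0$ by replacing each coordinate, independently with probability $t$, by a uniform random sign. Then $u(t):=\mathbb E\,Y(X_t)$ is a polynomial of degree at most $q$, and $|u|\le2q^2$ on $[0,1]$. Markov's inequality gives $|u'|\le4q^4$ there.

The probability that $X_t$ lacks one of the values $1$ and $-1$ is at most $2(1-t/2)^N$. The first two properties therefore give $u(t)\le4q^2e^{-Nt/2}$. Taking $t=2\ln N/N<1$ and using the third property, we obtain

$$
\frac{\gamma^q}{e}\le u(0)\le u(t)+4q^4t\le\frac{4q^2+8q^4\ln N}{N}\le\frac{10q^4\ln N}{N}.
$$

This proves $N\gamma^q\le30q^4\ln N$.

For the asymptotic statement, we may assume $q\le\ln N/\ln(1/\gamma)$. Taking logarithms then gives $q\ln(1/\gamma)\ge\ln N-O(\ln\ln N)$ for fixed $\gamma$. ∎

## E Proof of Theorem 6

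We may assume that $q\ge2$ is even. Choose $\rho\in(0,1)$ with $2\rho^{2q}>1$. Lemma 6, with two actions and discount $\rho^2$, gives a $q$-obstructed system

$$
\dot Q=D\big(\rho^2PH_{\max}(Q)-Q\big).
$$

Apply Lemma 3 once for each state $s$, introducing a coordinate $u_s$ with target $\rho\max_aQ(s,a)$. For suitable $K_s>0$, the system

$$
\dot Q=D(\rho Pu-Q),\qquad\dot u_s=K_s\big(\rho\max_aQ(s,a)-u_s\big)
$$

is $q$-obstructed. With $v=(Q,u)$, it has the form

$$
\dot v=D'\big(\rho\max(P_1'v,P_2'v)-v\big),
$$

where $P_1'$ and $P_2'$ are stochastic, $D'$ is positive diagonal, and the maximum is coordinatewise. After rescaling time, we may assume that the entries of $D'$ are at most $1/3$.

Put $A_a:=I-D'+\rho D'P_a'$ for $a=1,2$. The system becomes

$$
\dot v=\tilde f(v):=\max(A_1v,A_2v)-v .
$$

The matrices $A_a$ are nonnegative, and their row sums are at most

$$
\gamma_q:=1-(1-\rho)\min_jD'_{jj}<1 .
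$$

Moreover, $A_1$ is invertible because $\|I-A_1\|_\infty\le2/3$.

Let $\gamma\in[\gamma_q,1)$. Define a new MDP with one state for each coordinate of $v$ and one absorbing state. Under action $a$, state $j$ moves to $j'$ with probability $(A_a)_{jj'}/\gamma$, and to the absorbing state with the remaining probability. Let $f$ be its field (7) with $D=I$, $R=0$, and $H=H_{\max}$.

Define the linear map $\Lambda$ by $(\Lambda v)(j,a)=(A_av)_j$, with value zero at the absorbing state. This map is injective. For every nonabsorbing state $j$,

$$
f(\Lambda v)(j,a)=\big(A_a\max(A_1v,A_2v)-A_av\big)_j=(\Lambda\tilde f(v))(j,a),
$$

and both sides vanish at the absorbing state. Thus $f\circ\Lambda=\Lambda\circ\tilde f$.

If $V$ were a radially unbounded weak certificate for $f$ of degree at most $q$, then $V\circ\Lambda$ would be a weak certificate for $\tilde f$ of degree at most $q$. Since $\tilde f$ is positively homogeneous and $q$-obstructed, this contradicts Lemma 2. ∎
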